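\documentclass[10pt,final,onecolumn,fleqn,leqno]{IEEEtran}
\usepackage{latexsym}
\usepackage[fleqn]{amsmath}
\title{Hypothesis Elimination in Kleene Semirings\\ by $2\times2$ Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newcommand{\Mat}[4]{\begin{pmatrix}#1&#2\\#3&#4\end{pmatrix}}
\newcommand{\Thm}[2]{\begin{equation}#1\end{equation}\nopagebreak #2 \hfill$\Box$\par\medskip}
\newcommand{\Hint}[1]{\{\mbox{#1}\}}

\begin{document}
\maketitle

\begin{abstract}
Kleene semirings are defined like Kleene algebras, except that $0$ need not
annihilate. Cohen showed that a Hoare hypothesis $a=0$ can be eliminated in this
setting: there is a translation $f$ of terms such that $x=y$ follows from $a=0$
exactly when $f(x)=f(y)$ is provable outright. We give a short proof in which $f$
is one entry of a homomorphism into $2\times2$ matrices, so that it need not be
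checked against the axioms one by one. The PSPACE bound follows from the same
construction. Arbitrary Horn side hypotheses are allowed, provided that each of
their equations is translated together with its products with $0$. We show that
without this proviso the statement is false, for every translation that is the
identity modulo $a=0$.
\end{abstract}

\section{Introduction}

Proofs about programs in Kleene algebra (KA) \cite{KA} usually rest on assumptions
about the atomic programs. Among the most useful are the \emph{Hoare formulas}
$a=0$, which express partial correctness. In KA such an assumption is removed by
adding $\Sigma^*a\Sigma^*$ to both sides of the goal, where $\Sigma$ is the sum of
the letters \cite{Hyps}. This remains possible when other hypotheses are present
\cite{Hardin}.

That translation depends on the laws $0x=0=x0$, which are not both available when
nontermination is observable. Dropping them gives the \emph{Kleene semirings}
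(KS). Cohen \cite{KS} proved that Hoare formulas can still be eliminated. His
translation is defined by recursion on terms, with correction terms in the clauses
for product and star. Most of his proof goes into showing that it respects the
axioms. This takes a calculus of prefixes and suffixes, an induction on
derivations, a series of inductions on terms, and a calculation for each axiom.

We know of no other proof. Later work on KA with hypotheses \cite{DKPP,KBSWZ,PRW}
computes closures of regular languages, by substitutions or by automata, and then
appeals to the completeness of KA. If $0$ is read as a letter, our problem has
hypotheses of the shape studied by Chung and Kapp\'e \cite{CK}, whose construction
yields a translation in those cases where it produces a finite automaton.

Here we replace Cohen's recursion by a plain substitution, of $2\times2$ matrices
for the constants. The matrices involved form a KS, so the axioms are respected for
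free. What remains is three short inductions on terms. The elimination uses no
automata and no completeness theorem for KA. It needs only two standard rules for
star and the fact that matrices over a KA form a KA.

The prefix and suffix terms and the term $m$ below are Cohen's. Our
\eqref{pzero} adapts two of his lemmas, and our \eqref{bound} is a matrix form of
his main estimate; both are proved here in full. The matrix calculus is that of
Conway \cite{Conway} and Kozen \cite{KA}. Representing a transducer by matrices is
classical \cite{Berstel}, as are adjoining a zero and taking an idempotent as a new
unit. The new step is to replace $m$ by an idempotent matrix.

We also correct one point. Formula (1) of \cite{KS} allows arbitrary side
hypotheses, translated in the same way as the goal. In that form it is false
(Section~\ref{counter}). We prove it for arbitrary side hypotheses after a small
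change in how they are translated.

\subsection{Notation}

Terms are built with $+$, product (written by juxtaposition) and ${}^*$ from the
\emph{constants}, which are $0$, $1$ and the letters. We use $c$ for constants,
$a,x,y,z$ for terms or their values, $E$ for equations, and $F$ for sets of ground
Horn formulas. The inequality $x\le y$ stands for the equation $x+y=y$. A function
on terms acts on a formula by acting on both sides of each of its equations.

A \emph{model} is a KS with a value for each letter. We write $F\vdash E$ if $E$
is derivable from $F$ and the KS axioms. Equivalently, $E$ holds in every model of
$F$, since terms modulo derivable equality form such a model.

\section{Hypothesis Elimination}

The \emph{padding} of an equation is the equivalent conjunction
\[
(x=y)^\circ \quad\equiv\quad x=y\ \wedge\ x0=y0\ \wedge\ 0x=0y\ \wedge\ 0x0=0y0 .
\]
We obtain $F^\circ$ by padding every equation that occurs in $F$. (A formula with
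four conclusions counts as four Horn formulas.) Thus $F$ and $F^\circ$ have the
same models.

\begin{theorem}\label{main}
For every term $a$ there is a function $f$ on terms, computable uniformly in $a$,
such that for all $x$, $E$ and $F$,
\begin{align}
& a=0\ \vdash\ f(x)=x, \label{id}\\
& (a=0\ \vdash\ E)\ \Leftrightarrow\ (\vdash f(E)), \label{elim}\\
& (a=0,\,F\ \vdash\ E)\ \Leftrightarrow\ (f(F^\circ)\vdash f(E)). \label{side}
\end{align}
Moreover, given $a$ and $E$, one can decide $a=0\vdash E$ in polynomial space.
\end{theorem}

The right-to-left directions of \eqref{elim} and \eqref{side} are immediate from
\eqref{id}. For the other directions we associate with each model $K$ two models
$N$ and $K'$ of $a=0$, such that for every equation $E$,
\begin{align}
& N\models E\ \Rightarrow\ K\models f(E), \label{obN}\\
& K'\models E\ \Leftrightarrow\ K\models f(E^\circ). \label{obK}
\end{align}
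Clearly \eqref{obN} gives \eqref{elim}. For \eqref{side}, suppose that
$a=0,F\vdash E$ and $K\models f(F^\circ)$. By \eqref{obK}, $K'$ satisfies $F$. It
therefore satisfies $E$, and so $K\models f(E)$.

Apart from the complexity bound, our obligations are thus \eqref{id}, \eqref{obN}
and \eqref{obK}. The last is needed only for side hypotheses.

\subsection{Eliminating multiple hypotheses}

Finitely many Hoare formulas $a_1=0,\dots,a_k=0$ amount to the single formula
$a_1+\dots+a_k=0$. For hypotheses $F$ of other kinds, Cohen's criterion for
combining eliminations takes the following form. If $F\vdash f(F^\circ)$, then by
\eqref{id} and \eqref{side},
\[ (a=0,\,F\vdash E)\ \Leftrightarrow\ (F\vdash f(E)). \]
If in addition $f'$ eliminates $F$, then $f'\circ f$ eliminates $a=0$ and $F$
together.

\section{Kleene Semirings}

In a KS, $+$ is associative, commutative and idempotent with unit $0$. The product
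is associative with unit $1$, and distributes over $+$ on both sides. Star
satisfies an unfolding axiom and two induction axioms:
\[
x^*=1+x+x^*x^*,\qquad xy\le x\Rightarrow xy^*=x,\qquad xy\le y\Rightarrow x^*y=y .
\]
All operations are monotone, and $0$ is the least element. A KA is a KS in which
$0x=0=x0$.

Given a KS $K$, let $K_\bot$ be $K$ with a new element $\bot$, where
$\bot+x=x+\bot=x$, $\bot x=x\bot=\bot$ and $\bot^*=1$. Each instance of an axiom
that involves $\bot$ is trivial, so $K_\bot$ is a KA with zero $\bot$. The symbol
$0$ will continue to denote the least element of $K$.

We use the following facts from \cite{KA}. Every KA satisfies
\begin{align*}
& (x+y)^*=x^*(yx^*)^* && \mbox{(denesting)},\\
& xy=yz\ \Rightarrow\ x^*y=yz^* && \mbox{(bisimulation)}.
\end{align*}
The $2\times2$ matrices over a KA form a KA under the usual sum and product. The
entries of $X^*$ are fixed expressions built from the entries of $X$ with $+$,
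product and ${}^*$.

Let $M$ be the KA of $2\times2$ matrices over $K_\bot$. For $x\in K$, put
\[ \overline x=\Mat{x}{\bot}{\bot}{1}. \]
The map $x\mapsto\overline x$ preserves $1$, $+$, product and star. Also, for any
fixed $V\in M$,
\begin{equation}\label{sim}
\mbox{the pairs $(X,X')$ with $VX=X'V$ are closed under componentwise $+$, product and star.}
\end{equation}
This is clear for $+$ and product, and for star it is the bisimulation rule.

\section{Eliminating $a=0$}

Following \cite{KS}, we define the prefixes $p_x$ and the suffixes $s_x$ of a term
$x$ by
\[
\begin{array}{l@{\qquad}l@{\qquad}l@{\qquad}l}
p_c=1+c, & p_{y+z}=p_y+p_z, & p_{yz}=p_y+y\,p_z, & p_{y^*}=y^*p_y,\\
s_c=1+c, & s_{y+z}=s_y+s_z, & s_{yz}=s_z+s_y\,z, & s_{y^*}=s_y\,y^*.
\end{array}
\]
The infixes of $x$ are $i_x=p_{s_x}$. These are operations on syntax, and we never
need them to respect provable equality. Put
\[ r=p_a^*\,a,\qquad n=(s_a+i_a\,r)^*,\qquad m=rn . \]
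By denesting, $m$ equals the term of that name in \cite{KS}. Informally, it
collects the words that arise from $a$ when factors are repeatedly overwritten by
words of $a$.

One would like to use $m$ as a new zero and $1+m$ as a new unit. This fails because
$00=0$ holds in every KS, whereas $mm=m$ does not hold in general. However, $m$ is
the upper left entry of an idempotent matrix. Define
\[
Z=\Mat{m}{m}{n}{n}=\begin{pmatrix}r\\1\end{pmatrix}n\begin{pmatrix}1&1\end{pmatrix},
\qquad
U=1+Z=\Mat{1+m}{m}{n}{n},
\]
and let
\[
h(c)=U\,\overline c\,U,\qquad h(y+z)=h(y)+h(z),\qquad h(yz)=h(y)h(z),\qquad h(y^*)=h(y)^* .
\]
The elimination function is
\[ f(x)=h(x)_{11}. \]
The entries $h(c)_{jk}=U_{j1}\,c\,U_{1k}+U_{j2}U_{2k}$ do not mention $\bot$. Hence
$f(x)$ is an ordinary term, computable from $a$ and $x$ and independent of the
model.

It may help to view $h$ as a transducer with two states. It copies its input in
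state 1 and discards it in state 2, and $Z$ gives the output of the moves that read
no input.

The proof consists of the following facts, valid over any model $K$. The map $h$ is
evaluation in a KS $N$ with zero $Z$ and unit $U$ \eqref{model}. In $N$, the term
$a$ evaluates to zero \eqref{hazero}, which gives \eqref{obN}. If $a=0$ holds
already in $K$, then $f$ changes nothing \eqref{idproof}, which is \eqref{id}.
Finally, a quotient of the image of $h$ satisfies \eqref{obK}; this is \eqref{cong}.

\section{Properties of the Construction}

We fix a model $K$. Terms are evaluated in $K$, and matrices in $M$.

\subsection{Properties of $p$ and $s$}

Unfolding the definitions gives
\begin{equation}\label{infix}
i_c=1+c,\qquad i_{y+z}=i_y+i_z,\qquad i_{yz}=i_y+i_z+s_y\,p_z,\qquad i_{y^*}=i_y+s_y\,y^*p_y .
\end{equation}

\Thm{\label{pzero} 1\le p_x,\qquad p_x\,0\le x,\qquad 0\,s_x\le x.}{
Proof by induction on $x$. The first claim is immediate, and the third is the
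mirror image of the second. The cases of the second are
\begin{align*}
& p_c\,0=0+c\,0\le c && \Hint{$0\le1$}\\
& p_{y+z}\,0=p_y\,0+p_z\,0\le y+z && \Hint{ind hyp}\\
& p_{yz}\,0\le p_y\,0\,z+y\,p_z\,0\le yz && \Hint{$0\le 0z$; ind hyp}\\
& p_{y^*}\,0=y^*p_y\,0\le y^*y\le y^* && \Hint{ind hyp}.
\end{align*}}

\Thm{\label{mzero} a=0\ \Rightarrow\ m=0n=0.}{
Proof. Let $a=0$. By \eqref{pzero}, $p_a\,0=0$ and $0\,i_a\,0\le 0\,s_a=0$. Star
induction gives $r=p_a^*\,0=0$. Hence $0(s_a+i_a\,r)=0$, and star induction gives
$0n=0$. Finally, $m=rn=0n$.}

\subsection{Properties of $Z$}

\Thm{\label{absorb} \overline a\le Z,\qquad \overline{p_a}\,Z\,\overline{s_a}\le Z.}{
Proof. Compare entries, using $a\le m$ and $1\le n$ for the first claim, and
$p_a\,r\le r$ and $n\,s_a\le n$ for the second.}

\Thm{\label{zxz} Z\le Z\,\overline x\,Z,\quad\mbox{with equality if }x\le i_a.}{
Proof. Multiplying out,
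\[
Z\,\overline x\,Z=\begin{pmatrix}r\\1\end{pmatrix}n\,(xr+1)\,n\begin{pmatrix}1&1\end{pmatrix}.
\]
We always have $n\le n(xr+1)n$. If $x\le i_a$, then $xr+1\le n$, and equality
follows from $nn=n$.}

Since $1\le i_a$ by \eqref{pzero}, we get $ZZ=Z$, and hence $UZ=Z=ZU$ and $UU=U$.
So $Z$ and $U$ belong to
\[ N=\{X\in M:\ Z\le X\ \mbox{ and }\ UX=X=XU\}. \]

\Thm{\label{model}\mbox{$N$ is a KS with zero $Z$ and unit $U$, and $h$ is a homomorphism from terms to $N$.}}{
Proof. The operations are those of $M$. Let $X,Y\in N$. Clearly $X+Y\in N$, and
$XY\in N$ because $Z=ZZ\le XY$. Also $X^*\in N$, because $1+Z=U\le X^*$ and
$X^*X^*=X^*$. The axioms that mention neither $0$ nor $1$ are inherited from $M$.
The unit laws for $Z$ and $U$ are the definition of $N$, and the unfolding axiom
holds because $U+X=1+X$.

Each $h(c)$ lies in $N$, since $UU=U$ and $U\overline cU\ge Z\overline cZ\ge Z$.
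Finally $h(1)=UU=U$, and $Z\le h(0)\le U\overline aU\le UZU=Z$ by \eqref{absorb}.}

\subsection{Properties of $h$ and $f$}

\Thm{\label{bound} i_x\le i_a\ \Rightarrow\ h(x)\le\overline x+\overline{p_x}\,Z\,\overline{s_x}.}{
Proof by induction on $x$; we omit the bars. By \eqref{infix}, the premise passes
to the immediate subterms of $x$. By \eqref{infix} and \eqref{zxz}, it also gives
$ZcZ=Z$ if $x=c$, gives $Zs_yp_zZ=Z$ if $x=yz$, and gives $Zs_yy^*p_yZ=Z$ if
$x=y^*$. In the last case, $W=p_yZs_yy^*$ therefore satisfies $WW=W$.
\begin{align*}
h(c) &= c+cZ+Zc+Z && \Hint{$ZcZ=Z$}\\
     &\le c+(1+c)Z(1+c),\\[4pt]
h(y+z) &\le y+z+(p_y+p_z)Z(s_y+s_z), && \Hint{ind hyp}\\[4pt]
h(yz) &\le (y+p_yZs_y)(z+p_zZs_z) && \Hint{ind hyp}\\
     &= yz+y\,p_zZs_z+p_yZs_y\,z+p_yZs_z && \Hint{$Zs_yp_zZ=Z$}\\
     &\le yz+(p_y+y\,p_z)Z(s_z+s_y\,z),\\[4pt]
h(y^*) &\le (y+p_yZs_y)^* && \Hint{ind hyp}\\
     &= y^*W^* && \Hint{denesting}\\
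     &= y^*+y^*p_yZs_y\,y^*. && \Hint{$W^*=1+W$, as $WW=W$}
\end{align*}
In each case the last expression is $x+p_xZs_x$.}

\Thm{\label{hazero} h(a)=Z=h(0).}{
Proof. By \eqref{model}, \eqref{bound} and \eqref{absorb},
$h(0)=Z\le h(a)\le\overline a+\overline{p_a}\,Z\,\overline{s_a}\le Z$.}

So $N$, with terms evaluated by $h$, is a model of $a=0$. It satisfies \eqref{obN}
because $f(x)$ is an entry of $h(x)$.

\Thm{\label{idproof} a=0\ \Rightarrow\ f(x)=x.}{
Proof. By \eqref{mzero}, $m=0n=0$. Thus
\[ U=\Mat{1}{0}{n}{n},\qquad\mbox{and we put}\quad V=\Mat{1}{0}{\bot}{\bot}. \]
From $0n=0$ we get $VU=V$, and then
\[ V\,h(c)=V\,\overline c\,U=\Mat{c}{c\,0}{\bot}{\bot}=\overline c\,V . \]
By \eqref{sim} and induction, $V\,h(x)=\overline x\,V$ for every $x$. The upper left
entry on the right is $x$. The one on the left is $f(x)$, because $V$ and $U$ have
the same first row and $U\,h(x)=h(x)$.}

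This completes the proof of \eqref{id} and \eqref{elim}.

\subsection{Side hypotheses}

Write $x\approx y$ if $K\models f((x=y)^\circ)$. To obtain \eqref{obK}, we let $K'$
be the set of terms modulo $\approx$. We first describe $\approx$ by matrices.

\Thm{\label{four} J\,h(x)=\Mat{f(x)}{f(x0)}{f(0x)}{f(0x0)},\qquad\mbox{where }J=\Mat{1}{\bot}{\bot}{m}.}{
Proof. Let $X\in N$. The first column of $Z$ is the second column of $U$, so the
first column of $XZ$ is the second column of $X$. Since $mn=m$, the first row of
$Z$ is $m$ times the second row of $U$, so the first row of $ZX$ is $m$ times the
second row of $X$. Hence $(XZ)_{11}=X_{12}$, $(ZX)_{11}=mX_{21}$ and
$(ZXZ)_{11}=mX_{22}$. Take $X=h(x)$.}

\Thm{\label{cong}\mbox{$\approx$ is a congruence, and its quotient $K'$ is a model of $a=0$.}}{
Proof. By \eqref{four}, $x\approx y$ means $Jh(x)=Jh(y)$. We have
\[ J\,\overline c=\overline c\,J,\qquad JZ=\Mat{m}{m}{m}{m}=\Mat{m}{1}{m}{1}J . \]
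So by \eqref{sim}, for each $x$ there is a matrix $h'(x)$ with $Jh(x)=h'(x)J$.

Clearly $\approx$ respects sums and multiplication on the right. It respects
multiplication on the left because $Jh(zx)=h'(z)Jh(x)$. If $x\approx y$, then
$Jh(y)=h'(x)J$, so $Jh(y^*)=h'(x)^*J=Jh(x^*)$ by \eqref{sim}. Thus $\approx$ is a
congruence.

The equational axioms and $a=0$ hold in $K'$ because they hold in $N$. The
induction axioms follow from those of $M$. If $xy\le x$ in $K'$, then
$Jh(x)h(y)\le Jh(x)$, so $Jh(xy^*)=Jh(x)$. If $xy\le y$ in $K'$, then
$h'(x)Jh(y)\le Jh(y)$, so $Jh(x^*y)=h'(x)^*Jh(y)=Jh(y)$.}

\subsection{Complexity}

Only here do we use the completeness of KA: an equation holds in all KAs iff its
sides denote the same regular language \cite{KA}. We also use the standard fact
that equivalence of nondeterministic finite automata is in PSPACE (see \cite{MS}).

\Thm{\mbox{Given $a$, $x$ and $y$, one can decide $a=0\vdash x=y$ in polynomial space.}}{
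Proof. Replace $0$ throughout $a,x,y$ by a fresh letter $o$, and then replace $a$
by $a+o$. The answer is unchanged, and now $f(x)$ and $f(y)$ do not mention $0$. An
equation without $0$ holds in all KSs iff it holds in all KAs, since every KA is a
KS and every KS $K$ lies inside the KA $K_\bot$. By \eqref{elim}, it therefore
suffices to compare the languages of $f(x)$ and $f(y)$.

Over languages we may read $\bot$ as the empty set. Since $UU=U$, induction on $x$
shows that $h(x)$ is the union of the matrices
$U\overline{c_1}U\cdots\overline{c_k}U$ over the words $c_1\cdots c_k$ of $x$,
where the empty word contributes $U$. Take two copies of an automaton for $x$, with
states $(q,1)$ and $(q,2)$, and relabel every transition of the second copy with
the empty word. For all $q$ and all $j,j'\in\{1,2\}$, insert an automaton for
$Z_{jj'}$ from $(q,j)$ to $(q,j')$. Use the initial and final states of the first
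copy. As $U=Z^*$, the result accepts the language of $f(x)$.

The terms $p_z$ and $s_z$ have size $O(|z|^2)$, so $m$ and $n$ have size polynomial
in $|a|$. Hence this automaton, and likewise the one for $f(y)$, can be built in
polynomial time.}

Theorem~\ref{main} is now proved.

\subsection{Padding is needed}\label{counter}

This subsection is not used above. It shows that $F^\circ$ cannot be replaced by
$F$ in \eqref{side}, whether for our function, for Cohen's, or for any other that
satisfies \eqref{id}. The gap in \cite{KS} is in the last lemma, which verifies the
congruence rules only for premises that are provable without hypotheses. That
suffices for \eqref{elim}, but not when $F$ is arbitrary.

Take four letters $b,b',d,e$, and let
\[ a=bb,\qquad F=\{\,b'=b,\ \ d0\le e\,\},\qquad E\ \equiv\ db'b'\le e0 . \]
Then $a=0,F\vdash E$, since $db'b'=d0=d00\le e0$.

\Thm{\mbox{If $a=0\vdash g(x)=x$ for all terms $x$, then $g(F)\not\vdash g(E)$.}}{
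Proof. Consider any model of binary relations, with $0$ the empty relation. We
claim that
\[ g(x)\le f(x),\qquad\mbox{and}\qquad w\le g(x)\ \mbox{ for every word $w$ of $x$ with no factor $bb$.} \]
For the first claim, $\overline y\le h(y)$ for all $y$ by monotonicity, so
$g(x)\le f(g(x))=f(x)$ by \eqref{elim}. For the second, the sets of words with no
factor $bb$ form a model of $bb=0$, in which product and star discard all other
words. The terms $x$ and $g(x)$ agree in that model, so $w$ is a word of $g(x)$.

Now take the following relations on $\{1,2,3,4\}$:
\[ d=\{(1,2)\},\qquad b=b'=\{(2,3),(3,4),(2,4)\},\qquad e=\{(1,4),(2,4)\}. \]
Here $p_a=s_a=i_a=n=1+b$ and $m=bb=\{(2,4)\}$. For each of the four letters $t$,
the relation $mt$ is empty, so $f(t)=t+tm+m$ and $f(t0)=h(t)_{12}=tm+m$. Thus
\[ f(b)=f(b')=b,\qquad f(d0+e)=f(e)=e,\qquad f(e0)=m . \]
The two claims give $g(b')=b=g(b)$ and $g(d0+e)=e=g(e)$, so $g(F)$ holds. But
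$(1,4)$ lies in $db'b'$, and hence in $g(db'b'+e0)$, while it does not lie in
$g(e0)\le m$. So $g(E)$ fails.}

\end{document}
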